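# The Cost of Neglecting Observation Errors under Prior Near-Ignorance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piatti, Zaffalon, Trojani and Hutter proved that arbitrarily rare observation errors can stop a near-ignorance set of priors from learning about a categorical variable. Yet the imprecise Dirichlet model (IDM) is applied with success as though there were no errors, and they left the explanation of this paradox open. We determine the order of magnitude of the conflict. Let the error probability be $\varepsilon$. We prove that every set of priors, once updated with the correct likelihood, disagrees somewhere with the usual IDM predictions by an amount of order at least $\sqrt\varepsilon$. We then construct a set of priors whose predictions are within $64\sqrt\varepsilon$ of those of the IDM for every event and every dataset, including the empty one. This bound does not depend on the number $k$ of categories or on the pattern of the errors. The priors are mixtures of Dirichlet distributions indexed by a branching process. Simpler models do worse: for sets of Dirichlet priors, and for sets chosen without knowing the pattern of the errors, the best worst-case order is $\min\{1,\sqrt{k\varepsilon}\}$.

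**Keywords.** Prior near-ignorance; Misclassification; Imprecise Dirichlet model; Branching priors.

## 1 Introduction

A subject who knows almost nothing about a categorical variable may wish to begin with vacuous probabilities for it and let the data sharpen them. In Walley's theory [13] this is done with a *near-ignorance* set of priors. The best known such set is the *imprecise Dirichlet model* (IDM) [14], which has had many applications [2].

Piatti, Zaffalon and Trojani [9] discovered that the IDM relies on the observations being perfect. Together with Hutter [10], they extended this finding to all near-ignorance sets. If the likelihood is continuous and strictly positive, a continuous function with vacuous prior expectations keeps them after any amount of data. A tiny probability of confusing each category with each other one is enough to produce such a likelihood.

Two questions close their paper. Why does the IDM give useful answers when the errors are simply neglected? And if learning is restored by moving slightly away from near-ignorance, how can the size and form of this move be justified? Later work, notably by Moral [8] and by Masegosa and Moral [6] (see also [15]), has studied models that give up near-ignorance in order to learn from indirect observations. To our knowledge, it has not been determined how closely a model that accounts for the errors can reproduce the inferences that users of the IDM actually report.

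This is the problem we solve. It treats the two questions together, in the spirit of mixed forward–backward error analysis [5]: we ask whether the usual IDM predictions are almost the exact predictions of some subject who is almost near-ignorant. We require agreement on all datasets, as Diaconis and Freedman [3] did when comparing Bayes estimates with observed frequencies.

Our first result strengthens the impossibility theorem of [10] for the next outcome. Suppose that a set of priors is within $\delta$ of being vacuous about that outcome, and that its predictions under error probability $\varepsilon$ stay within $\Delta$ of the usual IDM predictions. Then
$$(\delta+\varepsilon)(\Delta+\varepsilon)\ge \frac{\varepsilon}{9s},$$
where $s$ is the strength of the IDM. The obstruction therefore persists well beyond the case $\delta=0$. Since $\delta\le\Delta$, neglecting the errors costs order $\sqrt\varepsilon$ at least, whereas a Bayesian with a uniform prior pays at most order $\varepsilon$.

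Our main result is that this inequality is sharp up to constants, for every pattern of errors and any number of categories. The independence from the number of categories is the difficult part. The natural approach, keeping the Dirichlet parameters away from zero, provably loses a factor $\sqrt k$. We use instead priors in which each category that is present brings with it a random number of the categories it can be mistaken for.

Sections 2 and 3 set up the problem, Section 4 states the main results, and Section 5 examines the simpler alternatives. The proofs are in the appendices. They use two standard combinatorial tools, the decomposition of plane trees [4] and the switching method [7].

## 2 Latent Variables Observed with Error

Let $X_1,X_2,\dots$ be latent variables with values in $\mathcal X=\{1,\dots,k\}$, $k\ge2$. They are independent and identically distributed given their chances $\boldsymbol\theta$, which lie in the closed simplex $\Theta$. For $A\subseteq\mathcal X$ we write $\theta_A=\sum_{j\in A}\theta_j$, and similarly for other vectors.

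In place of $X_i$ we observe a manifest variable $S_i$, also with values in $\mathcal X$. Given the latent variables, the $S_i$ are independent of each other and of $\boldsymbol\theta$, with
$$P(S_i=h\mid X_i=j)=\lambda_{hj}.$$
The *emission matrix* $\Lambda=(\lambda_{hj})$ is stochastic, which in this paper means that its columns are probability vectors. Its *error* is $\max_j(1-\lambda_{jj})$. An observed dataset is denoted by $\mathbf y=(y_1,\dots,y_n)$, and its counts by $\mathbf n=(n_1,\dots,n_k)$.

A prior $p$ is any Borel probability measure on $\Theta$. Updating it with the likelihood $\prod_i(\Lambda\boldsymbol\theta)_{y_i}$ gives predictive probabilities $P_p(\cdot\mid\mathbf y)$ for the future latent variables. A nonempty set of priors $\mathcal M$ gives the lower probabilities
$$\underline P_{\mathcal M}(A\mid\mathbf y)=\inf_{p\in\mathcal M}P_p(X_{n+1}\in A\mid\mathbf y).$$
Priors that give $\mathbf y$ probability zero are omitted, and the prediction is vacuous if none remains. Upper probabilities follow by passing to complements. Replacing $\mathcal M$ by its convex hull changes none of these numbers.

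## 3 Neglecting the Observational Process

The IDM consists of the priors $\mathrm{Dir}(s\mathbf t)$, with $\mathbf t$ in the interior of $\Theta$. Throughout, $s\ge1$ is fixed, which covers the customary values $1$ and $2$. We put $N=n+s$.

A user who neglects the errors updates $\mathrm{Dir}(s\mathbf t)$ to $\mathrm{Dir}(\mathbf n+s\mathbf t)$. We call the resulting predictions *naive* and denote them by $P^\circ_{\mathbf t}(\cdot\mid\mathbf y)$. They extend continuously to all $\mathbf t\in\Theta$, a zero Dirichlet parameter meaning a zero chance. For $A\ne\mathcal X$, the naive lower probability of $X_{n+1}\in A$ is $n_A/N$, and it is attained at a vertex $\mathbf t=\mathbf e_j$ with $j\notin A$.

For a set of priors $\mathcal M$, define
$$\delta(\mathcal M)=\max_{A\ne\mathcal X}\underline P_{\mathcal M}(A),\qquad
\Delta(\mathcal M,\Lambda)=\sup_{n\ge0}\ \max_{\mathbf y\in\mathcal X^n}\ \max_{A\ne\mathcal X}\left|\underline P_{\mathcal M}(A\mid\mathbf y)-\frac{n_A}{n+s}\right|.$$
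The first quantity is the distance of the prior probabilities from the vacuous ones. We call the second the *discrepancy*. Taking $n=0$ shows that $\delta\le\Delta$. A small discrepancy thus means both that $\mathcal M$ is close to near-ignorance and that it always approximately endorses the naive predictions.

**Example 1.** Consider a binary diagnostic test whose two error probabilities equal $\varepsilon\in(0,1/2]$. If $\delta(\mathcal M)=0$, the theorem of [10] quoted above makes all predictions for the next outcome vacuous. Hence $\Delta(\mathcal M,\Lambda)=1$, however small $\varepsilon$ is. For a Bayesian with a uniform prior, neglecting the errors changes no prediction for the next outcome by more than $\varepsilon/(1-\varepsilon)$, by Lemma 12 below. ◇

## 4 Limits of Agreement with the IDM

We first give a lower bound that holds for all sets of priors. We then construct priors that attain it, and finally consider the prediction of several outcomes.

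### 4.1 A general lower bound

**Theorem 2.** *Let $\Lambda$ have error $\varepsilon\in(0,1/2]$. Then every set of priors $\mathcal M$ satisfies*
$$\bigl(\delta(\mathcal M)+\varepsilon\bigr)\bigl(\Delta(\mathcal M,\Lambda)+\varepsilon\bigr)\ge\frac{\varepsilon}{9s}.$$

The likelihood need not be positive: one category that can be misreported is enough. The difficulty comes from events that have been observed exactly once. The IDM gives such an event lower probability $1/(n+s)$. A prior under which the event is unlikely cannot keep doing so, because as $n$ grows it must increasingly attribute the single occurrence to an error.

### 4.2 Branching priors

Let $\varepsilon\in(0,1)$ and let $Q$ be a stochastic matrix. We say that $\Lambda$ is *$(\varepsilon,Q)$-bounded* if $\lambda_{hj}\le\varepsilon Q_{hj}$ for all $h\neq j$. Every $\Lambda$ with error at most $\varepsilon$ is $(\varepsilon,Q)$-bounded for $Q=(\Lambda-(1-\varepsilon)I)/\varepsilon$.

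Let $U$ be the matrix with all entries $1/k$, and put $\widetilde Q=0.99\,Q+0.01\,U$. The coefficients of $1-\sqrt{1-z}=\sum_{i\ge1}w_iz^i$ are positive and sum to one, with $w_1=1/2$. They form a Sibuya distribution [12]. Define
$$R=\sum_{i\ge1}w_i\widetilde Q^{\,i}.$$
This matrix is stochastic and strictly positive. Squaring the series gives $R^2=2R-\widetilde Q$. Hence, entry by entry,
$$R\ge0.495\,Q,\qquad R^{q+1}\le2^qR\quad(q\ge0).\tag{1}$$

Fix $\mathbf t\in\Theta$. A *forest* $F$ consists of one finite plane tree for each $j$ with $t_j>0$. Here "plane" means that the children of each node are ordered. Every node $v$ has a label $\ell(v)\in\mathcal X$, and the root of the tree for $j$ has label $j$. Let $K=K(F)$ be the number of non-root nodes, and let $v^-$ be the parent of $v$.

For $\alpha>0$, the *branching prior* $p_{\mathbf t}$ is the distribution of $\boldsymbol\theta$ generated as follows.

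1. Draw $F$ with probability proportional to
$$w(F)=\rho^{K}\prod_{v\text{ not a root}}R_{\ell(v)\ell(v^-)},\qquad\rho=\frac2{25}.$$
2. Give the root labelled $j$ the mass $b_v=st_j$, and every other node the mass $b_v=\alpha$. Draw node chances $(\omega_v)$ from the Dirichlet distribution with parameters $(b_v)$.
3. Put $\theta_j=\sum_{v:\ell(v)=j}\omega_v$.

The weights in step 1 are summable. Indeed, $R$ is stochastic, and plane trees counted by their non-root nodes have the generating function
$$C(z)=\frac{1-\sqrt{1-4z}}{2z},\qquad 0<z\le\tfrac14.\tag{2}$$

Thus $p_{\mathbf t}$ is a mixture of Dirichlet distributions in the sense of Antoniak [1]. Its mixing distribution is designed so that most apparent errors are better explained by additional nodes, which carry too little mass to distort the predictions.

**Theorem 3.** *Let $m\ge1$ be an integer, let $0<d\le\sqrt{\varepsilon/m}$, and take $\alpha=4d$. Suppose that $\Lambda$ is $(\varepsilon,Q)$-bounded and that $\mathbf t$ has at most $m$ nonzero coordinates. Then the following statements hold.*

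1. *For every dataset $\mathbf y$ and every event $B$ concerning the next $n'$ latent outcomes,*
$$\bigl|P_{p_{\mathbf t}}(B\mid\mathbf y)-P^\circ_{\mathbf t}(B\mid\mathbf y)\bigr|\le64\,n'\,\frac{\varepsilon}{d}.$$
2. *If $\mathbf t=\mathbf e_j$, then $P_{p_{\mathbf t}}(X_1\ne j)\le d/s$.*

Neither $k$ nor $n$ appears in these bounds. Combining them with Theorem 2 gives the answer to our problem.

**Corollary 4.** *For every $k\ge2$ and every $\Lambda$ with error $\varepsilon\in(0,1/2]$,*
$$\frac13\sqrt{\frac\varepsilon s}-\varepsilon\ \le\ \inf_{\mathcal M}\Delta(\mathcal M,\Lambda)\ \le\ 64\sqrt\varepsilon .$$
*Moreover, if $\varepsilon\le\delta_0\le\sqrt\varepsilon/s$, then*
$$\frac{\varepsilon}{18s\delta_0}-\varepsilon\ \le\ \inf_{\mathcal M:\ \delta(\mathcal M)\le\delta_0}\Delta(\mathcal M,\Lambda)\ \le\ \frac{64\,\varepsilon}{s\delta_0}.$$
*Both upper bounds are achieved by sets of $k$ branching priors.*

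The second pair of inequalities describes the passage from the impossibility found in [10] to the practice of the IDM. As the permitted distance from vacuity grows from order $\varepsilon$ to order $\sqrt\varepsilon$, the best discrepancy falls from order one to order $\sqrt\varepsilon$. Moving further from vacuity does not improve this order.

These sets also learn the true chances. A branching prior has full support, because forests containing every label have positive probability. By Schwartz's theorem [11], a posterior is weakly consistent at any distribution whose Kullback–Leibler neighbourhoods all have positive prior probability. For $\varepsilon<1/2$, the matrix $\Lambda$ is strictly diagonally dominant and so invertible. Each of the $k$ predictions for $A$ therefore converges almost surely to the true $\theta_A$, while the naive ones converge to $(\Lambda\boldsymbol\theta)_A$.

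### 4.3 Predicting several outcomes

Piatti et al. also consider the lower and upper probabilities of a whole future dataset. These too can be reproduced without any dependence on $k$.

**Corollary 5.** *Let $\Lambda$ have error at most $\varepsilon\in(0,1)$, and let $m\ge1$. There is a set of priors such that, after every $\mathbf y$, the lower and upper probabilities of every future latent dataset of length at most $m$ are within $64\,m^{3/2}\sqrt\varepsilon$ of the naive ones.*

## 5 On Simpler Sets of Priors

Branching priors are more complicated than Dirichlet priors, and they depend on the pattern of the errors. We show that neither simplification is compatible with a bound independent of $k$.

The first alternative follows the suggestion in [10] of excluding extreme priors, while staying within the Dirichlet family. Let $\mathbf 1$ be the vector of ones and put $\mathcal D_\alpha=\{\mathrm{Dir}(s\mathbf t+\alpha\mathbf 1):\mathbf t\in\Theta\}$.

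**Theorem 6.** *Let $\varepsilon\in(0,1/2]$.*

1. *If $\Lambda$ has error at most $\varepsilon$ and $0<\alpha\le1$, then*
$$\Delta(\mathcal D_\alpha,\Lambda)\le\frac{k\alpha}s+\frac{\varepsilon}{(1-\varepsilon)\alpha}.$$
*In particular, $\alpha=\sqrt{\varepsilon/k}$ gives $\Delta\le3\sqrt{k\varepsilon}$.*
2. *Let $\Lambda$ report category $1$ as each other category with probability $\varepsilon/(k-1)$, and make no other errors. Then every set $\mathcal M$ of Dirichlet priors, with arbitrary positive parameters, satisfies*
$$\Delta(\mathcal M,\Lambda)\ge\min\left\{\frac1{18s},\ \frac1{11}\sqrt{\frac{(k-1)\varepsilon}{s}}\right\}.$$

The second alternative allows arbitrary priors, but asks a single set to serve for all emission matrices with error at most $\varepsilon$. Let $\Delta^*(\mathcal M)$ be the supremum of $\Delta(\mathcal M,\Lambda)$ over these matrices.

**Theorem 7.** *For $\varepsilon\in(0,1/2]$,*
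$$\min\left\{\frac1{40s},\ \frac15\sqrt{\frac{(k-1)\varepsilon}{s}}\right\}-\varepsilon\ \le\ \inf_{\mathcal M}\Delta^*(\mathcal M)\ \le\ 3\sqrt{k\varepsilon}.$$

**Example 8.** Return to the test of Example 1, with $s=1$ and $\varepsilon=10^{-4}$. By Corollary 4, every set of priors has discrepancy above $0.003$, which is thirty times the error probability. By Theorem 6, the set $\mathcal D_{0.007}$ has discrepancy below $0.03$. With few categories, Dirichlet priors are thus adequate.

Now let $\varepsilon\to0$ with $k-1\ge1/\varepsilon$, and take the matrix of Theorem 6(2). It models a common label that is occasionally corrupted into one of very many others. Every set of Dirichlet priors has discrepancy at least $1/18$, while the discrepancy of the branching priors tends to zero. ◇

## 6 Conclusions

The impossibility theorem of [10] and the practical success of the IDM are compatible. Under errors of probability $\varepsilon$, the usual IDM predictions are uniformly within order $\sqrt\varepsilon$ of those of a coherent subject whose prior probabilities are within order $\sqrt\varepsilon$ of vacuity. No smaller order is possible. Agreement with the IDM also supplies a criterion for how far to retreat from near-ignorance, and shows that with many categories the retreat must in general leave the Dirichlet family.

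We have not optimized the constants. The upper bound of Corollary 4 is informative only for $\varepsilon<64^{-2}$, and Theorem 6 gives better numbers when $k$ is small. It would also be useful to determine the corresponding cost for near-ignorance models other than the IDM.

## Appendix A. Technical Preliminaries

We write $(a)_i=a(a+1)\cdots(a+i-1)$ and use the binomial series
$$\sum_{i\ge0}\frac{(a)_i}{i!}\,x^i=(1-x)^{-a}\qquad(a\ge0,\ 0\le x<1).\tag{3}$$
Given $\mathbf y$, let $\mathbf a$ be the counts of $X_1,\dots,X_n$, and let $r=\#\{i\le n:X_i\ne y_i\}$ be the number of errors.

The first lemma is the source of the lower bounds for arbitrary priors.

**Lemma 9.** *Let $p$ be a prior, $A\subseteq\mathcal X$, $\xi=(\Lambda\boldsymbol\theta)_A$ and $\zeta>0$. Suppose that $E_p(\xi\mid\mathbf y)\ge1/(n+s)-\zeta$ for every dataset of positive probability with $n_A=1$. Then, for $J=\lfloor1/(4\zeta)\rfloor$,*
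$$E_p\bigl[\xi(1-\xi)^J\bigr]\le6.6\,s\,\zeta\,E_p(\xi).$$

**Proof.** Put $\mu_i=E_p[\xi(1-\xi)^i]$. Multiply the hypothesis by $P_p(\mathbf y)$, and sum over the datasets of length $i+1$ whose first entry, and no other, lies in $A$. This gives
$$\mu_i-\mu_{i+1}=E_p\bigl[\xi^2(1-\xi)^i\bigr]\ge\Bigl(\frac1{i+1+s}-\zeta\Bigr)\mu_i .$$
Since $s\ge1$, it follows that $\mu_{i+1}\le\frac{i+s}{i+1+s}(1+2\zeta)\mu_i$. Therefore
$$\mu_J\le\frac{s}{J+s}\,e^{2\zeta J}\mu_0\le4\sqrt e\,s\,\zeta\,\mu_0,$$
and $4\sqrt e<6.6$. ∎

The next lemma reduces the upper bounds to counting errors and added prior mass.

**Lemma 10.** *Let $\mathbf a$ and $\mathbf n$ be the counts of two datasets of length $n$ that differ in $r$ positions. Let $\mathbf g\ge0$ have sum $G$. The laws of the next $n'$ outcomes under $\mathrm{Dir}(\mathbf a+s\mathbf t+\mathbf g)$ and under $\mathrm{Dir}(\mathbf n+s\mathbf t)$ differ on any event by at most $n'(r+G)/(N+G)$.*

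**Proof.** Both laws are generated by Pólya urns. The urns have total masses $N+G$ and $N$, and their coordinatewise minimum has mass at least $N-r$. After $i$ identical draws, the next draws can therefore be coupled to agree with probability at least
$$\frac{N-r+i}{N+G+i}\ge1-\frac{r+G}{N+G}.$$
Sum the probabilities of a first disagreement over the $n'$ draws. ∎

**Lemma 11.** *If $a\ge1$, $D\ge0$ and $0<u<1$, then $(a+D)_n/(a)_n\le u^{-D}(1-u)^{-n}$.*

**Proof.** The ratio is nonincreasing in $a$. At $a=1$ it equals
$$\frac{(1+D)_n}{n!}=\sum_{i=0}^n\frac{(D)_i}{i!}\le(1-u)^{-n}\sum_{i\ge0}\frac{(D)_i}{i!}(1-u)^i .$$
Now apply (3). ∎

**Lemma 12.** *Let the prior be $\mathrm{Dir}(\mathbf b)$, with all $b_j\ge\alpha$ for some $\alpha\in(0,1]$. If $\Lambda$ has error at most $\varepsilon<1$, then*
$$E(r\mid\mathbf y)\le\frac{\varepsilon\,(n+b_{\mathcal X})}{(1-\varepsilon)\alpha}.$$

**Proof.** A latent dataset $\mathbf x$ has posterior weight $W(\mathbf x)=\prod_j(b_j)_{a_j}\prod_i\lambda_{y_ix_i}$. Suppose that $x_i=j\ne h=y_i$. Replacing $x_i$ by $h$ gives a dataset $\mathbf x'$, with counts $\mathbf a'$, such that
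$$W(\mathbf x)=W(\mathbf x')\,\frac{\lambda_{hj}(b_j+a_j')}{\lambda_{hh}(b_h+a_h'-1)}\le W(\mathbf x')\,\frac{\lambda_{hj}(b_j+a_j')}{(1-\varepsilon)\,\alpha\,a_h'}.$$
For given $\mathbf x'$, $h$ and $j$, there are at most $a_h'$ choices of $i$, and each determines $\mathbf x$. Hence
$$\sum_{\mathbf x}r(\mathbf x)W(\mathbf x)\le\sum_{\mathbf x'}W(\mathbf x')\sum_j\frac{b_j+a'_j}{(1-\varepsilon)\alpha}\sum_{h\ne j}\lambda_{hj}.$$
The innermost sum is at most $\varepsilon$, which gives the claim. ∎

For the rest of this appendix, the prior is a branching prior with at most $m$ roots, and $\Lambda$ has a positive diagonal. We generate $X_i$ by drawing a node $z_i$ with chances $(\omega_v)$ and setting $X_i=\ell(z_i)$. A *configuration* is a pair $\gamma=(F,(z_1,\dots,z_n))$. Let $c_v$ be the number of observations allocated to node $v$. Integrating out $(\omega_v)$, the posterior probability of $\gamma$ is $W(\gamma)/Z$, where
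$$W(\gamma)=w(F)\,\frac{\prod_v(b_v)_{c_v}}{(s+\alpha K)_n}\,\prod_{i=1}^n\lambda_{y_i\ell(z_i)},\qquad Z=\sum_\gamma W(\gamma).\tag{4}$$
We have $Z\le\sum_Fw(F)<\infty$. Also $Z>0$, because $R$ and the diagonal of $\Lambda$ are positive.

We first show that no dataset can make the forest large.

**Lemma 13.** *For every $\mathbf y$,*
$$E(2^K\mid\mathbf y)\le(5/4)^m(25/4)^{2n}.$$
*Consequently $E(K\mid\mathbf y)\le0.33\,m+5.3\,n$.*

**Proof.** Call a node *marked* if it is a root or if $c_v>0$. Delete all unmarked nodes that have no marked descendant. Then suppress each unmarked node with exactly one remaining child, letting the child take its place. Call the resulting configuration $\sigma$ the *skeleton* of $\gamma$.

A skeleton has at most $n$ marked non-root nodes. Its leaves are marked and each of its unmarked nodes has at least two children, so it has at most $n$ unmarked nodes. Its number of edges $\kappa=K(\sigma)$ is therefore at most $2n$.

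Every configuration with skeleton $\sigma$ arises from $\sigma$ in two steps. First, each edge is subdivided by some number $q\ge0$ of new labelled nodes. Second, an ordered and possibly empty list of labelled trees is attached at each *corner*, that is, at each position before, between or after the children of a node. A node with $c$ children has $c+1$ corners. So $\sigma$ has at most $2\kappa+m$ corners, and each subdividing node adds two.

These steps leave the products $\prod_v(b_v)_{c_v}$ and $\prod_i\lambda_{y_i\ell(z_i)}$ in (4) unchanged, and do not decrease the denominator. To bound $2^KW$, it is therefore enough to follow $2^Kw(F)$, in which each new node carries a factor $2\rho=4/25$.

By (2), summing over everything attached at one corner gives the factor $C(4/25)=5/4$. Consider an edge from label $j$ to label $h$ that is subdivided by $q$ nodes. Summing over their labels and their $2q$ additional corners gives, by (1), the factor
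$$\Bigl(\frac4{25}\Bigr)^q\Bigl(\frac54\Bigr)^{2q}\frac{(R^{q+1})_{hj}}{R_{hj}}\le2^{-q}.$$
The sum over $q\ge0$ is at most $2$. It follows that
$$\sum_{\gamma\text{ with skeleton }\sigma}2^{K(\gamma)}W(\gamma)\le2^\kappa\,W(\sigma)\,(5/4)^{2\kappa+m}\,2^\kappa\le(5/4)^m(25/4)^{2n}\,W(\sigma).$$
Skeletons are themselves configurations, so $\sum_\sigma W(\sigma)\le Z$. This proves the first claim, and Jensen's inequality gives the second. ∎

Next we show that no dataset can make errors frequent a posteriori.

**Lemma 14.** *Suppose that $\lambda_{hj}\le\beta\rho\alpha R_{hj}\lambda_{hh}$ for all $h\ne j$. Let $u,x\in(0,1)$ satisfy $x\ge e\beta u^{-\alpha}$. Then, for every $\mathbf y$,*
$$E\bigl[e^r(1-x)^{N+\alpha(K+r)}\bigm|\mathbf y\bigr]\le(1-u)^{-n}.$$

**Proof.** In a configuration $\gamma$, let $r_v$ be the number of erroneous observations allocated to $v$, so that $r=\sum_vr_v$. A *repair* of $\gamma$ is obtained as follows. For each erroneous observation $i$, create a new leaf with label $y_i$ and parent $z_i$, and move the observation to that leaf. Place the $r_v$ new children of $v$ after its old children, in any order.

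There are $\prod_vr_v!$ distinct repairs. Each repair $\gamma'$ has $K'=K+r$ non-root nodes. Its counts are $c_v'=c_v-r_v$ at the old nodes and $c'_v=1$ at the new leaves, where we set $r_v=0$. By (4),
$$\frac{W(\gamma)}{W(\gamma')}=\frac{(s+\alpha K+\alpha r)_n}{(s+\alpha K)_n}\ \prod_v(b_v+c'_v)_{r_v}\prod_{i:\,\ell(z_i)\ne y_i}\frac{\lambda_{y_i\ell(z_i)}}{\rho\,\alpha\,R_{y_i\ell(z_i)}\,\lambda_{y_iy_i}}.$$
The first factor is at most $u^{-\alpha r}(1-u)^{-n}$ by Lemma 11, and the last product is at most $\beta^r$. Averaging over the repairs, we obtain
$$e^r(1-x)^{N+\alpha(K+r)}W(\gamma)\le(1-u)^{-n}\sum_{\gamma'\text{ repair of }\gamma}W(\gamma')(1-x)^{N+\alpha K'}\prod_v\frac{(b_v+c_v')_{r_v}\,x^{r_v}}{r_v!}.\tag{5}$$

The configuration $\gamma$ can be recovered from $\gamma'$ and the vector $(r_v)$: delete the last $r_v$ children of each node $v$ and return their observations to $v$. So when (5) is summed over $\gamma$, each pair $(\gamma',(r_v))$ occurs at most once.

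Enlarge this sum to all configurations $\gamma'$ and all nonnegative integer vectors indexed by the nodes of $\gamma'$. For fixed $\gamma'$, equation (3) gives
$$\sum_{(r_v)}\prod_v\frac{(b_v+c_v')_{r_v}\,x^{r_v}}{r_v!}=(1-x)^{-\sum_v(b_v+c_v')}=(1-x)^{-(N+\alpha K')}.$$
This cancels the power of $1-x$ on the right of (5), leaving $(1-u)^{-n}Z$. ∎

## Appendix B. Proofs of the Main Results

**Proof of Theorem 2.** Write $\delta=\delta(\mathcal M)$ and $\zeta=\Delta(\mathcal M,\Lambda)+\varepsilon$. Choose $j$ with $\lambda_{jj}=1-\varepsilon$, and put $A=\mathcal X\setminus\{j\}$ and $\xi=(\Lambda\boldsymbol\theta)_A$. Since $\lambda_{jl}\le\varepsilon$ for $l\ne j$,
$$\varepsilon+(1-2\varepsilon)\theta_A\le\xi\le\varepsilon+\theta_A.$$
In particular, $\xi\ge\theta_A-\varepsilon$, so every $p\in\mathcal M$ satisfies the hypothesis of Lemma 9. Moreover $\xi\ge\varepsilon$ and $(1-\xi)^J\ge1-J\xi$. Hence
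$$\varepsilon\Bigl(1-\frac{E_p(\xi)}{4\zeta}\Bigr)\le E_p\bigl[\xi(1-\xi)^J\bigr]\le6.6\,s\,\zeta\,E_p(\xi).$$
Now $\inf_{p\in\mathcal M}E_p(\xi)\le\delta+\varepsilon\le\zeta$. Passing to this infimum gives $\frac34\varepsilon\le6.6\,s\,\zeta\,(\delta+\varepsilon)$, which implies the theorem. ∎

**Proof of Theorem 3.** Put $\eta=\varepsilon/d$. Statement 1 is trivial if $\eta\ge1/64$, so assume that $\eta<1/64$. The condition on $d$ gives
$$md\le\eta,\qquad\alpha\le4\eta,\qquad\varepsilon\le\eta^2.$$
Write $\bar K=E(K\mid\mathbf y)$ and $\bar r=E(r\mid\mathbf y)$. By Lemma 13 and $s\ge1$,
$$\alpha\bar K\le4d\cdot5.3\,mN\le21.2\,\eta N.\tag{6}$$

By (1) and $\lambda_{hh}\ge1-\varepsilon$, the hypothesis of Lemma 14 holds with
$$\beta=\frac{\varepsilon}{0.495\,(1-\varepsilon)\rho\alpha}\le6.4\,\eta.$$
Take $u=\eta$. Then $u^{-\alpha}\le\eta^{-4\eta}\le64^{1/16}<1.3$, so we may take $x=23\eta$. Since $x<0.36$, we have $-\log(1-x)\le1.24\,x\le29\eta$. Also $-\log(1-u)\le1.02\,\eta$. Lemma 14 and Jensen's inequality now give
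$$\bar r\le29\,\eta\,(N+\alpha\bar K+\alpha\bar r)+1.02\,\eta\,n.$$
By (6) and $\alpha\bar r\le4\eta N$, the expression in parentheses is at most $1.4N$. Hence
$$\bar r\le42\,\eta N.\tag{7}$$

Given a configuration, the posterior of $\boldsymbol\theta$ is $\mathrm{Dir}(\mathbf a+s\mathbf t+\mathbf g)$, where $g_j$ is $\alpha$ times the number of non-root nodes labelled $j$. Apply Lemma 10 with $G=\alpha K$ and average over configurations. By (6) and (7), the difference in Statement 1 is at most $n'(\bar r+\alpha\bar K)/N\le64\,n'\eta$.

For Statement 2, use Lemma 13 with one root and $n=0$. It gives $E(K)\le E(2^K)-1\le1/4$. Therefore $P_{p_{\mathbf t}}(X_1\ne j)\le\alpha E(K)/s\le d/s$. ∎

**Proof of Corollary 4.** The lower bounds follow from Theorem 2, using $\delta\le\Delta$ in the first case and $\delta+\varepsilon\le2\delta_0$ in the second.

For the upper bounds, take $\mathcal M=\{p_{\mathbf e_1},\dots,p_{\mathbf e_k}\}$. The naive lower probabilities are attained at vertices, so Theorem 3 with $m=n'=1$ gives $\Delta\le64\varepsilon/d$ and $\delta\le d/s$. Choose $d=\sqrt\varepsilon$ and $d=s\delta_0$, respectively. ∎

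**Remark 15.** The priors in [10] have densities, whereas branching priors give mass to faces of $\Theta$. Densities can be obtained at an arbitrarily small cost in $\delta$ and $\Delta$. Let $\tau>0$ be small, and let $\mathbf v$ be independent of $\boldsymbol\theta$, with a density on $\{\mathbf v\in\Theta:v_j\le2/k\text{ for all }j\}$. The chances $(1-\tau)\boldsymbol\theta+\tau\mathbf v$ have a density, and differ from $\boldsymbol\theta$ by at most $\tau$ on each event.

Given $\mathbf v$, the data depend on $\boldsymbol\theta$ through the emission matrix $(1-\tau)\Lambda+\tau\Lambda\mathbf v\mathbf 1^{\!\top}$. For every $\mathbf v$, this matrix is $(\varepsilon',Q')$-bounded, with $\varepsilon'=\varepsilon+2\tau$ and $Q'=(\varepsilon Q+2\tau\Lambda U)/\varepsilon'$. It remains to apply Theorem 3 to $(\varepsilon',Q')$ and to average over the posterior of $\mathbf v$.

**Proof of Corollary 5.** A future dataset of length $n'\le m$ with counts $n'_j$ has naive probability $\prod_j(n_j+st_j)_{n'_j}/(N)_{n'}$. This function of $\mathbf t$ is log-concave, so its minimum is attained at a vertex. It does not decrease when mass is moved from categories with $n_j'=0$ to the others. Its maximum is therefore attained at some $\mathbf t$ with at most $m$ nonzero coordinates. Take the set of all $p_{\mathbf t}$ with at most $m$ roots, and apply Theorem 3 with $d=\sqrt{\varepsilon/m}$. ∎

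**Proof of Theorem 6.** For Statement 1, condition on the latent dataset and apply Lemma 10 with $\mathbf g=\alpha\mathbf 1$. For each $\mathbf t$, the exact and naive predictions differ by at most $(E(r\mid\mathbf y)+k\alpha)/(N+k\alpha)$. Lemma 12 gives the stated bound.

For Statement 2, put $q=k-1$ and $A=\mathcal X\setminus\{1\}$. Suppose that $\Delta(\mathcal M,\Lambda)<\zeta\le1/(18s)$. It suffices to prove that $\zeta^2\ge q\varepsilon/(108s)$.

There is a prior $\mathrm{Dir}(\mathbf b)\in\mathcal M$ with $b_A/b_{\mathcal X}\le\zeta$. Considering its prediction for $A$ after a single observation in $A$, we find
$$\frac1{1+s}-\zeta\le\frac{1+b_A}{1+b_{\mathcal X}}\le\frac1{1+b_{\mathcal X}}+\zeta.$$
Since $2\zeta\le1/(2+2s)$, this gives $b_{\mathcal X}\le1+2s\le3s$. Hence $b_A\le3s\zeta$.

Let $\mathbf y$ contain each category of $A$ once, and category $1$ exactly $J=\lceil q/(6\zeta)\rceil$ times. Then $N\le q/(6\zeta)+3sq\le q/(3\zeta)$, so the naive lower probability of $A$ is at least $3\zeta$.

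Every observation of $1$ has latent value $1$. The observation of $h\in A$ has latent value $h$ or $1$, and no other observation can have latent value $h$. Given all the other latent values, the odds that it is correct are therefore at most $qb_h/(\varepsilon J)$. Thus $E(a_A\mid\mathbf y)\le3s\zeta q/(\varepsilon J)$, and
$$2\zeta\le E(\theta_A\mid\mathbf y)=\frac{E(a_A\mid\mathbf y)+b_A}{q+J+b_{\mathcal X}}\le\frac{3s\zeta q}{\varepsilon J^2}+\zeta\le\frac{108\,s\,\zeta^3}{q\varepsilon}+\zeta.$$
This is the required inequality. ∎

**Proof of Theorem 7.** The upper bound is Theorem 6(1). For the lower bound, put $\zeta=\Delta^*(\mathcal M)+\varepsilon$ and assume that $\zeta\le1/(40s)$. Choose $p\in\mathcal M$ with $E_p(1-\theta_1)\le\zeta$, and then $h\ne1$ with $E_p(\theta_h)\le\zeta/(k-1)$.

Let $\Lambda$ report $1$ as $h$ with probability $\varepsilon$, and make no other errors. For $A=\{h\}$ we have $\xi=\theta_h+\varepsilon\theta_1\ge\theta_h$, so Lemma 9 applies. Moreover,
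$$E_p(\xi)\le\frac\zeta{k-1}+\varepsilon\le2\zeta,\qquad\xi(1-\xi)^J\ge\varepsilon(\theta_1-J\xi).$$
It follows that
$$\varepsilon\Bigl(\frac12-\zeta\Bigr)\le6.6\,s\,\zeta\Bigl(\frac\zeta{k-1}+\varepsilon\Bigr).$$
Using $\zeta\le s\zeta\le1/40$, we obtain $0.31\,\varepsilon\le6.6\,s\zeta^2/(k-1)$. Hence $\zeta^2\ge(k-1)\varepsilon/(25s)$. ∎
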